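\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hs}{h_{\star}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\kl}{kl}

\title{\bf A Sharp Threshold for Bistability in Hopfield and Firing Rate Networks on Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local analysis of the consensus pitchfork predicts that an unbiased cooperative network has exactly two stable states. We determine, to leading order, the gain at which this prediction fails on an Erd\H{o}s--R\'enyi graph $G(n,p)$. The mean degree $k=np$ may range from $(1+c)\log n$, for any fixed $c>0$, to $n/2$. For Hopfield and Firing Rate networks with activation $\tanh$ and damping $d$, the threshold is
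\[
u_c=\frac{d\log k}{4\hs\sqrt{k(1-p)}},
\]
where $\hs\approx0.351$ is the optimal margin of a friendly bisection. For fixed $\varepsilon>0$, the following holds with high probability. From the pitchfork up to $(1-\varepsilon)u_c$, the two consensus states are the only stable equilibria and attract almost every trajectory. From $(1+\varepsilon)u_c$ onward, there are exponentially many asymptotically stable polarized equilibria. Bistability therefore outlasts the spectral bound on mixed-sign equilibria by a factor of order $\log k$. We obtain the threshold for every odd analytic sigmoid whose derivative decays like $\exp(-az^\gamma)$, and it depends on the sigmoid only through $a$ and $\gamma$.
\end{abstract}

\section{Introduction}

Networks with saturating interactions are standard models of neural computation and collective decision-making \cite{hopfield,gray,bfl}. Consider the unbiased Hopfield model $\dot x=-dx+uAS(x)$ on a connected graph with adjacency matrix $A$. As the gain $u$ increases, the neutral state loses stability in a pitchfork bifurcation and two consensus states appear. Lyapunov--Schmidt reduction describes this transition near the singular point. To use the description, one needs to know how large the gain can become before the network acquires other stable states.

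In this paper we answer that question on Erd\H{o}s--R\'enyi graphs, for both Hopfield and Firing Rate dynamics. Let the mean degree satisfy $(1+c)\log n\le k\le n/2$, and take $S=\tanh$. The pitchfork occurs at $u\approx d/k$, and the origin acquires a second unstable direction at a gain of order $d/\sqrt k$. We prove that no further stable state exists until the gain is of order $d\log k/\sqrt k$, and we find the leading constant. Across this threshold the number of stable equilibria changes from two to exponentially many.

The logarithm has a simple origin. A polarized equilibrium must be almost evenly split, so a typical agent receives an input of order $\sqrt k$. A shift of all opinions in one direction is fed back with strength $k$. The equilibrium can be stable only if saturation offsets this ratio, that is, if $S'(x_i)$ is on average at most of order $k^{-1/2}$. The first stable polarized states thus come from the bisections that give nearly every vertex the largest possible surplus of neighbours on its own side.

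Our starting point is the work of Gupta, Banavar and Bizyaeva \cite{gbb}, who derive explicit radii of validity for Lyapunov--Schmidt reduction in these two models. They evaluate the radii on regular graphs and ask about other families, including Erd\H{o}s--R\'enyi graphs. Their regular graph bound ends no later than $u=d/\lambda_2(A)$ when $\lambda_2(A)>0$, and the second-order domain of \cite{gbb2} is contained in the first-order one for this class. For degree-proportional damping, Fontan and Altafini \cite{fa} show that mixed-sign equilibria appear exactly at the second bifurcation of the origin when the corresponding eigenvalue is simple. They study the later equilibria numerically and leave their bifurcation pattern open. The graphon approximation of \cite{xbj} covers random graphs over finite time horizons and near the first bifurcation. Our question concerns the stable part of the bifurcation diagram, at gains beyond all of these ranges. The constant in our answer comes from the theory of friendly bisections \cite{ta,mss,dgz}, reviewed in Section~\ref{sec:friendly}.

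The paper proceeds as follows. Section~\ref{sec:background} fixes notation and recalls known facts. Section~\ref{sec:bisections} proves the bounds on bisections that the dynamics require, with a fraction of exceptional vertices much smaller than $k^{-1/2}$. Section~\ref{sec:results} establishes the threshold for Hopfield networks (Theorem~\ref{thm:hopfield}) and Firing Rate networks (Theorem~\ref{thm:firing}). Section~\ref{sec:example} applies it to opinion dynamics, and Section~\ref{sec:discussion} discusses what remains open.

\section{Background}\label{sec:background}

\subsection{Notations and Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\one$ for the all-one vector, and $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of a symmetric matrix. The standard normal density and distribution function are $\phi$ and $\Phi$. Logarithms are natural, $z_+=\max(z,0)$, and $H(\beta)=-\beta\log\beta-(1-\beta)\log(1-\beta)$. We use Pr\'ekopa's theorem \cite{prekopa} that marginals of log-concave functions are log-concave.

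Let $A$ be the adjacency matrix of $G(n,p)$, and put
\[
k=np,\qquad v=k(1-p),\qquad B=A-p\one\one^\top,\qquad X=(B+pI)/\sqrt v .
\]
The matrix $X$ has zero diagonal. Its entries above the diagonal are independent, with mean $0$ and variance $1/n$. Limits are taken as $n\to\infty$, and ``whp'' means with probability tending to one.

\begin{assumption}\label{as:graph}
There is a fixed $c>0$ such that $(1+c)\log n\le k\le n/2$.
\end{assumption}

This assumption is in force throughout. The next lemma combines the connectivity threshold, Chernoff's bound, and the estimate $\|A-\E A\|=O(\sqrt k)$ of \cite[Theorem 5.2]{lr}.

\begin{lemma}\label{lem:graph}
There are constants $c_0\in(0,1]$ and $K_0$ such that whp the graph is connected, all degrees lie in $[c_0k,K_0k]$, and $\lambda_2(A)\le\|B\|\le K_0\sqrt k$.
\end{lemma}

\subsection{The Consensus Pitchfork}

We study the unbiased Hopfield and Firing Rate models
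\begin{align}
\dot x&=-Cx+uAS(x),\label{eq:H}\\
\dot x&=-dx+S(uAx).\label{eq:F}
\end{align}
Here $u,d>0$, the matrix $C=\diag(c_1,\dots,c_n)$ is positive, and $S$ acts entrywise.

\begin{assumption}\label{as:S}
The function $S$ is fixed, odd, real analytic, and concave on $[0,\infty)$, with $S'(0)=1$ and $S(+\infty)=1$. For some $a,\gamma>0$, we have $-\log S'(z)\sim az^\gamma$ as $z\to+\infty$.
\end{assumption}

In particular $0<S'\le1$. For $\tanh$ we have $a=2$ and $\gamma=1$. At a state $x$ of \eqref{eq:H}, put $D=\diag(S'(x_i))$. The Jacobian $-C+uAD$ is similar to the symmetric matrix $-C+uD^{1/2}AD^{1/2}$. We call an equilibrium \emph{linearly unstable} if its Jacobian has a positive eigenvalue, and \emph{mixed} if it has entries of both signs. The pitchfork occurs at $u^\star=1/\lambda_1(C^{-1/2}AC^{-1/2})$.

The following facts are standard; see \cite{hopfield,gray,fa}. Part (c) is essentially \cite[Corollary 2]{fa}.

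\begin{lemma}\label{lem:basic}
Consider \eqref{eq:H} on a connected graph under Assumption~\ref{as:S}.
\begin{enumerate}
\item[(a)] Every trajectory converges. The initial states whose limits are linearly unstable form a Lebesgue null set.
\item[(b)] For $u>u^\star$, the origin is linearly unstable. The only other equilibria that are not mixed are two exponentially stable consensus states $\pm x^+$, with $x^+>0$.
\item[(c)] If a mixed equilibrium exists, then $u\lambda_2(A)\ge\min_i c_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Trajectories are bounded, and $\dot x=-D^{-1}\nabla\mathcal E(x)$ for the analytic energy
\[
\mathcal E(x)=\sum_i c_i\int_0^{x_i}zS'(z)\,dz-\frac u2S(x)^\top AS(x).
\]
Bounded trajectories of an analytic gradient flow converge \cite{loj}. A trajectory that remains near a linearly unstable equilibrium lies in its local centre-stable manifold, which has positive codimension \cite{shub}. Countably many such neighbourhoods cover these equilibria, and the flow maps are diffeomorphisms. This gives the null set claim.

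(b) The map $T(x)=uC^{-1}AS(x)$ is bounded and monotone. It increases small positive multiples of the Perron vector of $C^{-1}A$, so it has a positive fixed point. By connectivity, every nonzero nonnegative fixed point is positive. If $x,x'$ are two of them and $t=\min_i x_i/x_i'<1$, strict concavity gives $x\ge T(tx')>tx'$, a contradiction. Stability follows from $uC^{-1}ADx^+<x^+$, and instability of the origin from the definition of $u^\star$.

(c) Let $Q=\diag(S(x_i)/(c_ix_i))$, with entry $1/c_i$ where $x_i=0$. Then $Q^{1/2}Cx$ is an eigenvector of $Q^{1/2}AQ^{1/2}$ with eigenvalue $1/u$. It is not the Perron vector, so $0<1/u\le\lambda_2(Q^{1/2}AQ^{1/2})$. By Ostrowski's theorem on congruent matrices, the last quantity is at most $\lambda_2(A)/\min_ic_i$.
\end{proof}

\subsection{Friendly Bisections}\label{sec:friendly}

A \emph{bisection} is a vector $\sigma\in\{\pm1\}^n$ with $|\one^\top\sigma|\le1$. The \emph{margin} of vertex $i$ is $m_i(\sigma)=\sigma_i(X\sigma)_i$. For even $n$, the surplus of neighbours of $i$ on its own side is
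\begin{equation}\label{eq:surplus}
\sigma_i(A\sigma)_i=\sqrt v\,m_i(\sigma)-p .
\end{equation}
Let $\hs$ be the zero of the strictly decreasing function
\begin{equation}\label{eq:s}
s(h)=\log2+\max_\theta\bigl\{-\theta^2/2+\log\Phi(\theta-h)\bigr\}.
\end{equation}
Writing the maximizer as $t=h+\xi$ gives the parametrization
\begin{equation}\label{eq:param}
t=\phi(\xi)/\Phi(\xi),\qquad h=t-\xi,\qquad s(h)=\log(2\Phi(\xi))-t^2/2,
\end{equation}
in which $t$ and $h$ decrease with $\xi$. The Taylor series of $\phi$ and $\Phi$ give, to five decimals,
\[
\begin{array}{c|cccc}
\xi&\Phi(\xi)&t&h&s(h)\\\hline
0.278&0.60949&0.62974&0.35174&-0.00026\\
0.279&0.60988&0.62916&0.35016&+0.00073
\end{array}
\]
Thus $\hs$ is interior to the interval $\mathcal I$ of values of $h$ with $\xi\in[0.278,0.279]$.

The constant $\hs$ goes back to Treves and Amit \cite{ta}. Minzer, Sah and Sawhney \cite{mss} show that it is the largest margin attainable at every vertex of $G(n,1/2)$. Dandi, Gamarnik and Zdeborov\'a \cite{dgz} obtain the same constant for sparse and dense graphs when an arbitrarily small fixed fraction of vertices may be exceptional. Both works use numerically checked hypotheses about a second moment.

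These results do not suffice for general $p$. A fraction $\eta$ of exceptional vertices can contribute an input $\eta k$, which overwhelms the margin unless $\eta=O(k^{-1/2})$. We therefore prove the bounds we need directly. The Gaussian second moment functional below is that of \cite{mss}, and the use of log-concavity follows \cite{gl,mss}. We do not use the numerical hypotheses of \cite{mss,dgz}.

\section{General Bounds for Bisections}\label{sec:bisections}

We count bisections using the smooth weight
\begin{equation}\label{eq:w}
w(z)=\bigl(1+e^{-L(z-h)}\bigr)^{-1},\qquad \delta=1/L .
\end{equation}
The function $\log w$ is increasing, concave and $L$-Lipschitz, and $|w^{(j)}|=O(L^j)w$ for each fixed $j$.

Let $Z_1,Z_2$ be standard normal with correlation $q\in(-1,1)$. Let $\ell_1,\ell_2$ be standard logistic variables, independent of each other and of $(Z_1,Z_2)$. For $\delta\ge0$ define the log-concave functions
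\[
\Phi^\delta(z)=\P(Z_1+\delta\ell_1\le z),\qquad
\Phi_q^\delta(z)=\P(Z_1+\delta\ell_1\le z,\ Z_2+\delta\ell_2\le z).
\]
Then $\E w(Z_1+\theta)=\Phi^\delta(\theta-h)$ and $\E[w(Z_1+\theta)w(Z_2+\theta)]=\Phi_q^\delta(\theta-h)$. Define $s_\delta(h)$ by \eqref{eq:s} with $\Phi^\delta$ in place of $\Phi$, and write its maximizer as $h+\xi_\delta$. As $\delta\to0$, we have $s_\delta(h)\to s(h)$ and $\xi_\delta\to\xi$.

With $\beta=(1+q)/2$, set
\[
R_\delta(q,z)=\beta\log\Phi^\delta_q(z)-(h+z)\kappa+\kappa^2/2,
\qquad \kappa=\beta\,(\log\Phi_q^\delta)'(z).
\]
Bounding $\log\Phi_q^\delta$ by its tangent at $z$ shows that, for $\theta\sim N(0,1/n)$ and every $z$,
\begin{equation}\label{eq:tangent}
\E\bigl[\Phi^\delta_q(\theta-h)^{\beta n}\bigr]\le e^{nR_\delta(q,z)}.
\end{equation}
The contribution of overlap $q$ to the second moment will be bounded using
\[
\Psi_\delta(q;z,z')=\log2+H(\beta)+R_\delta(q,z)+R_\delta(-q,z').
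\]

\begin{lemma}\label{lem:overlap}
Let $h\in\mathcal I$, with $\xi$ as in \eqref{eq:param}. Then
\begin{enumerate}
\item[(a)] $\Psi_0(q;\xi,\xi)\le2s(h)-0.007q^2$ for $0\le q\le2/3$;
\item[(b)] $\Psi_0(q;\xi,0)\le s(h)$ for $2/3\le q<1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The table gives
\[
\Phi(\xi)\in[0.609,0.610],\quad t^2\in[0.395,0.397],\quad t\xi\in[0.174,0.176],\quad \xi^2\le0.078,\quad h\ge0.35 .
\]
Write $\Phi_q=\Phi_q^0$ and $\nu_q=\sqrt{(1-q)/(1+q)}$. We use the classical identities
\begin{equation}\label{eq:plackett}
\partial_z\Phi_q(z)=2\phi(z)\Phi(\nu_qz),\qquad
\partial_q\Phi_q(z)=\frac{e^{-z^2/(1+q)}}{2\pi\sqrt{1-q^2}} .
\end{equation}
The first yields
\begin{equation}\label{eq:R}
R_0(q,\xi)=\beta\log\Phi_q(\xi)-\frac{t^2}2+\frac{t^2}2(\zeta_q-1)^2,
\qquad \zeta_q=\frac{(1+q)\Phi(\nu_q\xi)\Phi(\xi)}{\Phi_q(\xi)} .
\end{equation}

\emph{(a)} The second identity gives $\Phi_{\pm q}(\xi)=\Phi(\xi)^2(1\pm g_\pm)$, where
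\[
g_\pm=t^2\int_0^q\exp\Bigl(\frac{\pm\xi^2r}{1\pm r}\Bigr)\frac{dr}{\sqrt{1-r^2}} .
\]
Consequently
\begin{equation}\label{eq:split}
\Psi_0(q;\xi,\xi)-2s(h)=\sum_\pm\frac{1\pm q}2\log\frac{1\pm g_\pm}{1\pm q}+\frac{t^2}2\sum_\pm(\zeta_{\pm q}-1)^2 .
\end{equation}
On $[0,2/3]$ we have $\arcsin q\le1.095q$, and the exponential in $g_+$ lies in $[1,1.032]$. The integrand of $g_-$ is at least $(1-0.234r)(1+r^2/2)\ge0.967$. Hence
\[
0.395q\le g_+\le0.449q,\qquad 0.38q\le g_-\le0.435q .
\]
Put $\Delta=(g_+-g_-)/2\ge0$. The inequalities $e^y-1\le ye^y$ and $1-e^{-y}\le y$ give
\[
\Delta\le1.032\,t^2\xi^2\bigl((1-q^2)^{-1/2}-1\bigr)\le0.025q^2 .
\]
We can write $1\pm g_\pm=(1+\Delta)(1\pm g)$, where $0\le g\le(g_++g_-)/2\le0.442q$. By Pinsker's inequality, the first sum in \eqref{eq:split} is at most
\[
\Delta-(q-g)^2/2\le-0.130q^2 .
\]

For the second sum, write $\zeta_{\pm q}=N_\pm/(1\pm g_\pm)$ with $N_\pm=(1\pm q)\Phi(\nu_{\pm q}\xi)/\Phi(\xi)$. The ratio $\phi/\phi(\xi)$ lies in $[1,1.04]$ on $[\nu_q\xi,\xi]$. Since $\nu_{-q}\le\sqrt5$, it lies in $[0.855,1]$ on $[\xi,\nu_{-q}\xi]$. Moreover,
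\begin{align*}
(1+q)(1-\nu_q)&=q+1-\sqrt{1-q^2}\in[q,2q],\\
(1-q)(\nu_{-q}-1)&=q-1+\sqrt{1-q^2}\in[q-0.573q^2,q].
\end{align*}
Integrating $\phi$ over the two intervals, we obtain
\[
1+0.633q\le N_+\le1+0.826q,\qquad 1-0.852q-0.086q^2\le N_-\le1-0.824q .
\]
Therefore, for $q>0$,
\[
0\le\frac{\zeta_q-1}q\le\frac{0.431}{1+0.395q},\qquad
0\le\frac{1-\zeta_{-q}}q\le\frac{0.472+0.086q}{1-0.38q}.
\]
The sum of the squares of the two upper bounds is convex in $q$. It is below $0.6192$ at both $q=0$ and $q=2/3$. The last term of \eqref{eq:split} is thus at most $0.123q^2$, which proves (a).

\emph{(b)} Put $\eta=\sqrt{(1-q)/2}\le0.4083$ and $\psi=\arcsin\eta\in[\eta,1.031\eta]$. Integrating \eqref{eq:plackett} from $q$ to $1$ gives $\Phi_q(\xi)=\Phi(\xi)(1-b)$, where
\[
b=\frac1{\pi\Phi(\xi)}\int_0^\psi e^{-\xi^2/(2\cos^2\omega)}\,d\omega\in[0.497\eta,\,0.54\eta].
\]
Here we used $\cos^2\omega\ge5/6$. Since $\beta=1-\eta^2$, $\beta\nu_q\le\eta$ and $1\le2\Phi(\nu_q\xi)\le1+0.223\nu_q$, we have
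\[
-\eta^2\le\zeta_q-1\le\frac{\eta(0.763-\eta)}{1-0.54\eta}.
\]
The bounds $\eta(0.763-\eta)^2\le0.066$, $(1-0.54\eta)^2\ge0.607$ and $\eta^3\le0.069$ now give $t^2(\zeta_q-1)^2/2\le0.022\eta$. Using \eqref{eq:R} and $\log(1-b)\le-b-b^2/2$, we find
\[
\log2+R_0(q,\xi)-s(h)\le0.496\eta^2-(1-\eta^2)(0.497\eta+0.123\eta^2)+0.022\eta .
\]
Next, $\Phi_{-q}(0)=\psi/\pi$. The slope in $R_0(-q,0)$ is therefore $\kappa=\sqrt{\pi/2}\,\eta^2/\psi\in[1.215\eta,\sqrt{\pi/2}\,\eta]$, and
\[
R_0(-q,0)\le\eta^2\log\eta-1.114\eta^2-0.425\eta+0.786\eta^2 .
\]
Finally, $H(\beta)\le-2\eta^2\log\eta+\eta^2$. Adding the three bounds yields
\[
\frac{\Psi_0(q;\xi,0)-s(h)}\eta\le-\eta\log\eta+\bigl[1.168\eta-0.403-(1-\eta^2)(0.497+0.123\eta)\bigr].
\]
The bracket increases with $\eta$ and is below $-0.38$ at $\eta=0.4083$. Since $-\eta\log\eta\le1/e<0.37$, this proves (b).
\end{proof}

We pass from the graph to Gaussian variables by Lindeberg replacement \cite{chatterjee}, as is done in \cite{dgz}. The usual error, in part (a) below, is slightly larger than the $n/\sqrt k$ that we can afford. Part (b) improves it by cancelling third moments between vertices of opposite sign.

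Let $F$ be a positive function of a symmetric array $Y=(Y_{ij})_{i\ne j}$. Call $F$ \emph{$L$-regular} if its partial derivatives of each order $j\le6$ are $O(L^j)F$, uniformly in $Y$ and $n$. Let $J$ be a symmetric array of independent $N(0,1/n)$ entries, and put $Y^\sigma_{ij}=\sigma_i\sigma_jX_{ij}$.

\begin{lemma}\label{lem:compare}
Let $F$ be $L$-regular, with $1\le L\le k^{1/6}$, and let $\sigma\in\{\pm1\}^n$.
\begin{enumerate}
\item[(a)] We have $\log\E F(Y^\sigma)-\log\E F(J)=O(nL^3/\sqrt k)$.
\item[(b)] Suppose that the vertices are split into at most two classes, that $\sigma$ sums to zero on each class, and that $F$ is invariant under permutations of the vertices within classes. Then the error is $O(nL^6/k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider arrays with independent entries, each having the law of $X_{12}$, $-X_{12}$, $J_{12}$, or a mixture of these. Every entry has mean $0$ and variance $1/n$. For fixed $K$,
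\[
\E e^{KL|Y_e|}=O(1),\qquad \E\bigl[|Y_e|^je^{KL|Y_e|}\bigr]=O(n^{-1}k^{1-j/2})\quad(j=2,3,4).
\]
Moving $Y_e$ towards zero changes $F$ by a factor $e^{O(L|Y_e|)}$. In particular, setting it to zero changes $\E F$ by a bounded factor. Let $F_j$ be a partial derivative of $F$ of order $j\le3$. By Taylor expansion at $Y_e=0$, changing the law of one entry changes $\E F_j$ by
\begin{equation}\label{eq:one}
O\bigl(L^{j+3}n^{-1}k^{-1/2}\bigr)\,\E F .
\end{equation}
Applying this with $j=0$ to every entry proves (a).

For (b), let each entry independently have the law of $Y^\sigma_e$ with probability $\alpha$, and that of $J_e$ otherwise. Put $\mu=\E X_{12}^3=O(n^{-1}k^{-1/2})$. Expanding one order further gives
\begin{equation}\label{eq:interp}
\frac d{d\alpha}\E F=\frac\mu6\sum_{i<j}\sigma_i\sigma_j\,\E\,\partial_{ij}^3F+O(nL^4/k)\,\E F .
\end{equation}
The expansion first produces $\partial^3_{ij}F$ evaluated at $Y_{ij}=0$. Restoring this entry changes its expectation by $O(L^4n^{-1/2})\E F$, which is absorbed in the error term.

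Fix $i$, and let $j,j'\ne i$ be vertices of opposite sign in the same class. Transposing $j$ and $j'$ preserves $F$ and changes the laws of at most $2n$ entries. During these replacements, $\E F$ changes by a factor $e^{O(L^3/\sqrt k)}=O(1)$. Applying \eqref{eq:one} to third derivatives gives
\[
\E\,\partial_{ij}^3F-\E\,\partial_{ij'}^3F=O(L^6/\sqrt k)\,\E F .
\]
All but one of the vertices other than $i$ can be paired in this way. Hence
\[
\sum_{j\ne i}\sigma_j\,\E\,\partial_{ij}^3F=O\bigl(nL^6/\sqrt k+L^3\bigr)\,\E F .
\]
The right side of \eqref{eq:interp} is therefore $O(nL^6/k)\E F$. Dividing by $\E F$ and integrating over $\alpha\in[0,1]$ proves (b).
\end{proof}

\begin{lemma}\label{lem:moments}
Fix $h\in\mathcal I$ with $h<\hs$. Let $n$ be even and large, and put $\rho=nk^{-0.9}$. With probability at least $e^{-O(\rho)}$, there are at least $e^{ns(h)/2}$ bisections $\sigma$ for which $m_i(\sigma)\ge h-4/\log k$ at all but $O(\rho)$ vertices.
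\end{lemma}

\begin{proof}
Take $L=\log^2k$ in \eqref{eq:w}. The quantities $nL^6/k$, $L^2$ and $\log n$ are all $O(\rho)$. Put $W_\sigma=\prod_iw(m_i(\sigma))$ and $\mathcal Z=\sum_\sigma W_\sigma$, where the sum is over bisections.

\emph{Gaussian reduction.} For bisections $\sigma,\tau$, let $I_\pm=\{i:\sigma_i\tau_i=\pm1\}$. Since $\one^\top\sigma=\one^\top\tau=0$, the vector $\sigma$ sums to zero on each class. Let $U_i$ be the sum of $Y_{ij}^\sigma$ over $j$ in the class of $i$, and let $V_i$ be the sum over the other class. Then
\[
m_i(\sigma)=U_i+V_i,\qquad m_i(\tau)=U_i-V_i .
\]
Each entry affects only two vertices, so $W_\sigma$ and $W_\sigma W_\tau$ are $L$-regular. Lemma~\ref{lem:compare}(b) replaces $Y^\sigma$ by $J$ at the cost of a factor $e^{O(\rho)}$ in their expectations. We also add independent $N(0,2/n)$ variables to the $U_i$. By second-order Taylor expansion, this costs a factor $e^{O(L^2)}$.

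\emph{First moment.} The Gaussian margins of one bisection now have covariance $I+\one\one^\top/n$. They are independent standard normals plus a common shift $\theta\sim N(0,1/n)$. The expected weight is
\begin{equation}\label{eq:first}
\E\bigl[\Phi^\delta(\theta-h)^n\bigr]=\exp\bigl(n(s_\delta(h)-\log2)+O(L+\log n)\bigr).
\end{equation}
The upper bound uses the tangent of $\log\Phi^\delta$ at $\xi_\delta$. The lower bound restricts $\theta$ to within $1/n$ of $h+\xi_\delta$. Thus $\E\mathcal Z=e^{ns_\delta(h)+O(\rho)}$.

\emph{Second moment.} Let $q=\sigma^\top\tau/n$. Since $W_{-\tau}=W_\tau$, we may assume $q\ge0$. Fix $q_1\in(2/3,1)$ with $H((1+q_1)/2)\le s(h)/2$. As $W_\tau\le1$, pairs with $q>q_1$ contribute at most $e^{ns(h)/2}\E\mathcal Z\le e^{2ns_\delta(h)+O(\rho)}$.

Now let $q\le q_1$ and $\beta_\pm=(1\pm q)/2$. In the Gaussian model, the $U_i$ on $I_\pm$ are independent $N(0,\beta_\pm)$ variables plus a common shift $\theta_\pm\sim N(0,1/n)$. These two families are independent of each other and of $V$. Within $I_\pm$, the $V_i$ are independent $N(0,\beta_\mp)$ variables. They are the row and column sums of one Gaussian matrix, so they have a common total $T\sim N(0,\beta_+\beta_-n)$. The two centred vectors and $T$ are independent.

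Given $\theta_\pm$, let $f_\pm(T)$ be the conditional expectation of $\prod_{i\in I_\pm}w(U_i+V_i)w(U_i-V_i)$. This function is even and log-concave, so it is largest at $0$. Its logarithm is $2L$-Lipschitz. Restricting to $|T|\le1$ therefore gives $f_\pm(0)\le O(\sqrt n\,e^{2L})\,\E_Tf_\pm$. Also
\[
\E_Tf_\pm=\Phi^\delta_{\pm q}(\theta_\pm-h)^{\beta_\pm n}.
\]
There are at most $2^ne^{nH(\beta_+)}$ pairs with overlap $q$. By \eqref{eq:tangent}, they contribute at most $\exp(n\Psi_\delta(q;z,z')+O(\rho))$, for any choice of $z,z'$.

On $[2/3,q_1]$, Lemma~\ref{lem:overlap}(b) and uniform convergence as $\delta\to0$ give $\Psi_\delta(q;\xi,0)\le2s_\delta(h)$ for large $n$. On $[-2/3,2/3]$, the function $\Psi_\delta(q;\xi_\delta,\xi_\delta)-2s_\delta(h)$ is even. It vanishes at $q=0$, because $\Phi_0^\delta=(\Phi^\delta)^2$. It also converges in $C^2$ as $\delta\to0$, since the derivatives of the bivariate normal distribution function are bounded for these correlations. By Lemma~\ref{lem:overlap}(a), it is at most $(-0.007+o(1))q^2\le0$.

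Summing over overlaps gives $\E\mathcal Z^2\le e^{O(\rho)}(\E\mathcal Z)^2$. The Paley--Zygmund inequality yields, for a constant $K$,
\begin{equation}\label{eq:PZ}
\P(\mathcal Z\ge\E\mathcal Z/2)\ge e^{-K\rho}.
\end{equation}

\emph{Exceptional vertices.} Let $\tilde w(z)=w(z)(1+k^{-2}e^{-L(z-h)/2})$. Then $w\le\tilde w\le w+k^{-2}$ and $|\tilde w^{(j)}|=O(L^j)\tilde w$. Moreover, $\tilde w\ge2w$ for $z\le h-4/\log k$. Define $\tilde{\mathcal Z}$ with $\tilde w$ in place of $w$. The Gaussian reduction applies to it, and
\[
(\Phi^\delta+k^{-2})^n\le(1+8k^{-2})^n(\Phi^\delta)^n+(1/8+k^{-2})^n .
\]
Together with \eqref{eq:first}, this gives $\E\tilde{\mathcal Z}\le e^{O(\rho)}\E\mathcal Z$.

Bisections with more than $K'\rho$ margins below $h-4/\log k$ contribute at most $2^{-K'\rho}\tilde{\mathcal Z}$ to $\mathcal Z$. For a large constant $K'$, Markov's inequality shows that this exceeds $\E\mathcal Z/4$ with probability at most $e^{-K\rho}/2$. By \eqref{eq:PZ} and $W_\sigma\le1$, with probability at least $e^{-K\rho}/2$ there are at least $\E\mathcal Z/4\ge e^{ns(h)/2}$ other bisections.
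\end{proof}

To pass from a small probability to a high one, we use Marton's sequential coupling \cite{marton} and count the discrepancies at each vertex separately.

\begin{lemma}\label{lem:coupling}
Let $\mathcal A$ be a set of graphs with probability at least $e^{-\Lambda}$ under $G(n,p)$, and let $0<r\le k$. We can couple $G\sim G(n,p)$ with a graph $G'\in\mathcal A$ so that the expected number of vertices of degree greater than $r$ in the symmetric difference $G\triangle G'$ is at most $80\Lambda k/r^2+ne^{-r/2}$.
\end{lemma}

\begin{proof}
Let $G'$ have the law of $G(n,p)$ conditioned on $\mathcal A$. Reveal its edges in a fixed order, and let $p_e$ be the conditional probability of edge $e$ given the past. Use one new uniform variable to decide $e$ in both graphs. They then disagree at $e$ with conditional probability $\Delta_e=|p_e-p|$.

Write $\kl$ for the relative entropy of Bernoulli laws. The chain rule gives $\E\sum_e\kl(p_e\|p)\le\Lambda$. We also have $\kl(p_e\|p)\ge\Delta_e^2/(2(p+\Delta_e))$. With $b_i=\sum_{e\ni i}\Delta_e$, Cauchy--Schwarz gives
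\[
\sum_{e\ni i}\kl(p_e\|p)\ge\frac{b_i^2}{2(k+b_i)} .
\]
This is at least $r^2/(40k)$ when $b_i\ge r/4$. Each edge has two endpoints, so the expected number of such vertices is at most $80\Lambda k/r^2$.

Let $N_i$ be the degree of $i$ in $G\triangle G'$. Successive conditioning gives $\E\exp(N_i-2b_i)\le1$. Hence $\P(N_i>r,\ b_i<r/4)\le e^{-r/2}$, which completes the proof.
\end{proof}

We can now state the two bounds on bisections.

\begin{theorem}\label{thm:bisection}
Under Assumption~\ref{as:graph}, the following hold.
\begin{enumerate}
\item[(i)] Fix $h>\hs$ and $K>0$. There is $\chi>0$ such that whp, for every bisection $\sigma$ and every $|b|\le K$,
\[
\sum_i\bigl(h-m_i(\sigma)-\sigma_ib\bigr)_+\ge\chi n .
\]
\item[(ii)] Fix $h<\hs$. There is $\chi>0$ such that whp at least $e^{\chi n}$ bisections $\sigma$ admit a vertex set $E_\sigma$ with the following properties. Its size is at most $3nk^{-3/4}$. Every $i\notin E_\sigma$ has at most $k^{0.45}$ neighbours in $E_\sigma$ and satisfies $\sigma_i(A\sigma)_i\ge h\sqrt v$.
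\end{enumerate}
\end{theorem}

\begin{proof}
(i) Centre the weight \eqref{eq:w} at some $h'\in(\hs,h)$. Since $s(h')<0$, we can fix $L$ large and then $\chi$ small so that
\begin{equation}\label{eq:negative}
s_\delta(h')-\log w(h)+2L\chi<0 .
\end{equation}
Suppose that the claim fails. Rounding $b$ to a multiple of $\chi$ leaves the sum below $2\chi n$. For this rounded value,
\[
F:=\prod_iw(m_i(\sigma)+\sigma_ib)\ge w(h)^ne^{-2L\chi n}.
\]
For fixed $\sigma$ and $b$, Lemma~\ref{lem:compare}(a) and the Gaussian representation used for \eqref{eq:first} give
\[
\E F\le e^{o(n)}\,\E\prod_i\Phi^\delta(\theta+\sigma_ib-h')
\le e^{o(n)}\,\E\bigl[\Phi^\delta(\theta-h')^{n-1}\bigr]
\le2^{-n}e^{ns_\delta(h')+o(n)}.
\]
The middle step pairs opposite signs and uses log-concavity. There are at most $2^n$ bisections and $O(1)$ rounded values of $b$. Markov's inequality and \eqref{eq:negative} prove (i).

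(ii) Put $r=k^{0.45}$ and $N=\lceil nk^{-3/4}\rceil$, and first let $n$ be even. Choose $h'\in\mathcal I\cap(h,\hs)$, and let $\mathcal A$ be the event of Lemma~\ref{lem:moments} for $h'$. In Lemma~\ref{lem:coupling}, the expected number of vertices with more than $r$ discrepancies is $O(nk^{-0.8})$. Whp it is therefore below $N/2$.

By \eqref{eq:surplus}, each of the $e^{ns(h')/2}$ bisections of $G'$ then satisfies, in $G$,
\[
\sigma_i(A\sigma)_i\ge(h'-4/\log k)\sqrt v-p-r=(h'-o(1))\sqrt v
\]
outside a set of fewer than $N$ vertices. For odd $n$, apply this to the first $n-1$ vertices, give the last vertex the sign $+1$, and add it to the exceptional set.

Whp every set of $j\le2N$ vertices spans fewer than $rj/2$ edges. Indeed, in this range $k^{3/4}\le3n/j$, so $ejp/r=e(j/n)k^{0.55}\le(j/n)^{1/4}$ for large $n$. The failure probability is at most
\[
\sum_{j=1}^{2N}\Bigl[\frac{en}j\Bigl(\frac{ejp}r\Bigr)^{r/2}\Bigr]^j
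\le\sum_{j=1}^{2N}\bigl[e(j/n)^{r/8-1}\bigr]^j=o(1).
\]
Starting from the exceptional set of $\sigma$, repeatedly add a vertex with more than $r$ neighbours in the current set. After $N$ additions, a set of at most $2N$ vertices would span more than $rN$ edges. The process therefore stops earlier, and its final set is $E_\sigma$.
\end{proof}

\section{Main Results: Network Thresholds}\label{sec:results}

Define
\begin{equation}\label{eq:uc}
M=\Bigl(\frac{\log k}{2a}\Bigr)^{1/\gamma},\qquad u_c=\frac{dM}{\hs\sqrt{k(1-p)}} .
\end{equation}
To leading order, $M$ is the level at which $S'$ falls to $k^{-1/2}$. By Assumption~\ref{as:S}, both $S'(z)$ and $1-S(z)$ have the form $\exp(-(a+o(1))z^\gamma)$. Thus, for fixed $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:tails}
\sqrt k\,S'\bigl((1-\varepsilon/2)M\bigr)\to\infty,\qquad
\sqrt k\,\bigl(1-S((1+\varepsilon/2)M)\bigr)\to0 .
\end{equation}

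\subsection{Hopfield models}

We allow the damping to vary slightly between agents.

\begin{assumption}\label{as:C}
There are deterministic $d=d_n>0$ and $\eta_n\to0$ such that whp $\max_i|c_i/d-1|\le\eta_n$. The matrix $C$ may depend on the graph.
\end{assumption}

Rescaling time and replacing $u$ by $u/d$, we take $d=1$ in the proofs. We may then assume $1/2\le c_i\le2$.

The first lemma shows that a stable mixed equilibrium is nearly balanced and strongly saturated. Expansion is used in a related way for Kuramoto oscillators in \cite{abdalla}.

\begin{lemma}\label{lem:saturated}
Suppose that Assumption~\ref{as:S} and the conclusions of Lemma~\ref{lem:graph} hold, and that $1/2\le c_i\le2$. There is a constant $K_1$ such that, for large $n$ and every $u>0$, each mixed equilibrium $x$ of \eqref{eq:H} that is not linearly unstable satisfies
\[
\Bigl|\frac1n\sum_iS(x_i)\Bigr|\le\frac{K_1}{\sqrt k},\qquad \frac1n\sum_iS'(x_i)\le\frac{K_1}{\sqrt k}.
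\]
\end{lemma}

\begin{proof}
Put $y=S(x)$ and $\bar y=\one^\top y/n$. Then $Ay=k\bar y\one+By$ and $\|By\|^2\le K_0^2kn$. Lemma~\ref{lem:basic}(c) gives $u\ge1/(2K_0\sqrt k)$. Since $Cx=uAy$,
\begin{equation}\label{eq:push}
x_i\ge\frac{(Ay)_i}{4K_0\sqrt k}\qquad\text{whenever }(Ay)_i\ge0 .
\end{equation}

Suppose that $\bar y>K_1/\sqrt k$. At most $4K_0^2n/K_1^2$ vertices have $(Ay)_i<k\bar y/2$. By \eqref{eq:push}, all others have $y_i\ge S(K_1/(8K_0))$. If $K_1$ is large enough, this forces $\bar y\ge3/4$.

The set $U=\{i:(Ay)_i<c_0k/4\}$ then has at most $4K_0^2n/k$ elements. For large $n$, \eqref{eq:push} gives $y_i\ge1/2$ outside $U$. If $i\in U$ has $\deg_U(i)$ neighbours in $U$, then
\[
c_0k/4>(Ay)_i\ge c_0k/2-\tfrac32\deg_U(i),
\]
so $\deg_U(i)>c_0k/6$. But the average degree within a nonempty $U$ is at most $p|U|+\|B\|=O(\sqrt k)$. Hence $U$ is empty and $x>0$, a contradiction. Applying the same argument to $-x$ proves the first bound.

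For the second, test the negative semidefinite matrix $-C+uD^{1/2}AD^{1/2}$ on $D^{1/2}\one$. Since $\tr D^2\le\tr D$,
\[
2\tr D\ge u\,\one^\top DAD\one\ge u\bigl(p(\tr D)^2-\|B\|\tr D\bigr).
\]
Thus $p\tr D\le2/u+\|B\|\le5K_0\sqrt k$, and it suffices to take $K_1\ge5K_0$.
\end{proof}

The next lemma produces a stable equilibrium from control of only some of the agents.

\begin{lemma}\label{lem:trap}
Consider \eqref{eq:H} on a connected graph under Assumption~\ref{as:S}. Let $E$ be a vertex set, $\sigma\in\{\pm1\}^n$ and $M'>0$. Suppose that
\[
u\sigma_i(Ay)_i>c_iM'\qquad\text{for all }i\notin E
\]
whenever $y\in[-1,1]^n$ satisfies $\sigma_jy_j\ge S(M')$ for all $j\notin E$. Then there is an asymptotically stable equilibrium with $\sigma_ix_i>M'$ for all $i\notin E$.
\end{lemma}

\begin{proof}
For large $R$, the vector field points strictly inward on every face of the box
\[
\Omega=\{x:\|x\|_\infty\le R,\ \sigma_ix_i\ge M'\text{ for }i\notin E\}.
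\]
The energy decreases strictly along nonconstant trajectories. Every minimizer of $\mathcal E$ on $\Omega$ is therefore an equilibrium, and so lies in the interior. Choose a minimizer $x^\circ$ with $\one^\top x^\circ$ maximal. Its Jacobian $-D^{-1}\nabla^2\mathcal E$ has no positive eigenvalue.

Suppose that $x^\circ$ is not an isolated equilibrium. Then $0$ is the largest eigenvalue of the Jacobian. By the Perron--Frobenius theorem, the kernel is spanned by a positive vector. Lyapunov--Schmidt reduction \cite{gs} leaves one analytic equation in one variable. Its zeros accumulate at the point corresponding to $x^\circ$, so it vanishes identically. This gives a curve of equilibria through $x^\circ$ with a positive tangent vector. The energy is constant along the curve, which contradicts the choice of $x^\circ$.

Hence $x^\circ$ is an isolated critical point and a local minimum of $\mathcal E$. It is therefore asymptotically stable.
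\end{proof}

Combining these lemmas with Theorem~\ref{thm:bisection} gives the main result.

\begin{theorem}\label{thm:hopfield}
Consider the Hopfield dynamics \eqref{eq:H} on $G(n,p)$ under Assumptions~\ref{as:graph}--\ref{as:C}, with $u_c$ given by \eqref{eq:uc}. For every fixed $\varepsilon\in(0,1)$ there is $\chi>0$ such that whp both of the following hold.
\begin{enumerate}
\item[(i)] For every $u$ with $u^\star<u\le(1-\varepsilon)u_c$, all equilibria other than the consensus states $\pm x^+$ are linearly unstable. Almost every trajectory converges to $x^+$ or $-x^+$.
\item[(ii)] For every $u\ge(1+\varepsilon)u_c$, there are at least $e^{\chi n}$ asymptotically stable equilibria, each with $n/2+o(n)$ positive entries and $n/2+o(n)$ negative entries.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the events of Lemma~\ref{lem:graph}, Assumption~\ref{as:C} and Theorem~\ref{thm:bisection}, for the fixed parameters specified below. These events do not depend on $u$, and all error terms are uniform in $u$ and $x$.

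(i) By Lemma~\ref{lem:basic}, it suffices to exclude a mixed equilibrium $x$ that is not linearly unstable. Suppose that one exists, and put $y=S(x)$. By Lemma~\ref{lem:saturated} and \eqref{eq:tails},
\[
\#\{i:|x_i|\le(1-\varepsilon/2)M\}\le\frac{K_1n}{\sqrt k\,S'((1-\varepsilon/2)M)}=o(n).
\]
Since $M\to\infty$ and $\bar y=o(1)$, changing $o(n)$ signs of $x$ gives a bisection $\sigma$. It satisfies $\|y-\sigma\|=o(\sqrt n)$, and $\sigma_ix_i\ge(1-\varepsilon/2)M$ at all but $o(n)$ vertices.

Put $z=Ay/\sqrt v$ and $b=k\bar y/\sqrt v$. Then $|b|\le\sqrt2K_1$ and $\|z\|=O(\sqrt n)$. Moreover,
\begin{equation}\label{eq:round}
\|z-b\one-X\sigma\|=\|B(y-\sigma)-p\sigma\|/\sqrt v=o(\sqrt n).
\end{equation}
Let $h=(1+\varepsilon/4)\hs$. At all but $o(n)$ vertices, the equilibrium equation gives
\[
\sigma_iz_i=\frac{c_i\sigma_ix_i}{u\sqrt v}\ge(1-o(1))\frac{1-\varepsilon/2}{1-\varepsilon}\,\hs\ge h .
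\]
Cauchy--Schwarz on the remaining vertices yields $\sum_i(h-\sigma_iz_i)_+=o(n)$. With \eqref{eq:round}, we obtain $\sum_i(h-m_i(\sigma)-\sigma_ib)_+=o(n)$. This contradicts Theorem~\ref{thm:bisection}(i).

(ii) Fix $h<\hs$ with $(1+\varepsilon)h/\hs>1+\varepsilon/2$, and put $M'=(1+\varepsilon/2)M$. Take $\sigma$ and $E_\sigma$ from Theorem~\ref{thm:bisection}(ii). Let $y$ be as in Lemma~\ref{lem:trap}, with $E=E_\sigma$. For $i\notin E_\sigma$, \eqref{eq:tails} gives
\[
\sigma_i(Ay)_i\ge h\sqrt v-2k^{0.45}-K_0k\bigl(1-S(M')\bigr)=(h-o(1))\sqrt v .
\]
For large $n$ and every $u\ge(1+\varepsilon)u_c$, it follows that $u\sigma_i(Ay)_i>c_iM'$. Lemma~\ref{lem:trap} supplies an asymptotically stable equilibrium whose signs agree with $\sigma$ outside $E_\sigma$.

Since $|E_\sigma|\le3nk^{-3/4}=o(n)$, one equilibrium can arise from only $e^{o(n)}$ bisections. Exponentially many of these equilibria are therefore distinct.
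\end{proof}

\subsection{Firing Rate models}

For \eqref{eq:F} the pitchfork occurs at $u^\star=d/\lambda_1(A)$, and the threshold is unchanged.

\begin{theorem}\label{thm:firing}
Under Assumptions~\ref{as:graph} and~\ref{as:S}, both conclusions of Theorem~\ref{thm:hopfield} hold for the Firing Rate dynamics \eqref{eq:F}, with the same $u_c$. Here $\pm x^+$ denote the positive and negative equilibria of \eqref{eq:F}.
\end{theorem}

\begin{proof}
Multiplying the state and time by $d$ and replacing $u$ by $u/d$ gives $\dot y=-y+S(uAy)$. For any solution $y(t)$, the function $x(t)=uAy(t)$ solves \eqref{eq:H} with $C=I$, and
\begin{equation}\label{eq:filter}
y(t)=e^{-t}y(0)+\int_0^te^{-(t-t')}S(x(t'))\,dt' .
\end{equation}
On equilibria, $y\mapsto uAy$ is a sign-preserving bijection with inverse $x\mapsto S(x)$. The corresponding Jacobians $-I+uDA$ and $-I+uAD$ are similar, so linear instability transfers. By \eqref{eq:filter}, asymptotic stability of $x$ implies that of $y$, and every trajectory $y(t)$ converges. The centre-stable manifold argument of Lemma~\ref{lem:basic}(a) applies directly to the flow of $y$. The result now follows from Theorem~\ref{thm:hopfield}.
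\end{proof}

\section{Application to Nonlinear Opinion Dynamics}\label{sec:example}

In opinion dynamics, $x_i$ is the opinion of agent $i$ and $u$ is the attention paid to neighbours. The equilibria of Theorem~\ref{thm:hopfield}(ii) divide the population into two nearly equal camps. We specialize the threshold to the two models of \cite{gbb} and to the degree-damped model of \cite{gray,fa}.

\begin{corollary}\label{cor:NOD}
Under Assumption~\ref{as:graph}, the models $\dot x=-dx+uA\tanh x$ and $\dot x=-dx+\tanh(uAx)$ have threshold
\[
u_c=\frac{d\log k}{4\hs\sqrt{k(1-p)}}\approx0.71\,\frac{d\log k}{\sqrt{k(1-p)}}
\]
in the sense of Theorem~\ref{thm:hopfield}. If also $k/\log n\to\infty$, the same formula with $d=k$ holds for $\dot x=-\diag(A\one)x+uA\tanh x$.
\end{corollary}

\begin{proof}
For $\tanh$ we have $M=(\log k)/4$. When $k/\log n\to\infty$, whp all degrees are $(1+o(1))k$, so the last model satisfies Assumption~\ref{as:C}.
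\end{proof}

For fixed $p$, whp $\lambda_2(A)=(2+o(1))\sqrt v$ \cite{fk}. The ratio of $u_c$ to the spectral bound $d/\lambda_2(A)$ is then asymptotic to $(\log k)/(2\hs)\approx1.42\log k$. Every mixed equilibrium between that bound and $(1-\varepsilon)u_c$ is linearly unstable.

The dependence on the activation differs from that of a local bifurcation. For fixed $\alpha,b\in(0,1)$, consider
\[
S(z)=(1-\alpha)\tanh z+\frac\alpha2\bigl(\tanh(bz)+\tanh((2-b)z)\bigr).
\]
This function satisfies Assumption~\ref{as:S} with $a=2b$ and $\gamma=1$. Its threshold is therefore $1/b$ times that of $\tanh$, however small $\alpha$ is. Yet as $\alpha\to0$, the function and each of its derivatives converge uniformly to those of $\tanh$. An arbitrarily small smooth change in the activation can thus multiply the large-network threshold by an arbitrarily large constant.

\section{Discussion}\label{sec:discussion}

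We have located, to leading order, the end of bistability in unbiased Hopfield and Firing Rate networks on Erd\H{o}s--R\'enyi graphs, from just above the connectivity threshold to density $1/2$. The pitchfork accounts for all stable states over a range that exceeds the spectral bound by an unbounded factor. The end of this range is set by the tail of the activation and by the optimal margin of a bisection.

We have not determined the width of the transition or the sizes of the polarized basins. In particular, Theorem~\ref{thm:hopfield}(ii) does not say that a typical initial state polarizes. We expect the same leading constant on random regular graphs of growing degree, but Lemmas~\ref{lem:compare} and~\ref{lem:coupling} use independence of the edges. Activations with polynomial tails and small-world graphs are also outside our results.

\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, ``Neurons with graded response have collective computational properties like those of two-state neurons,'' \emph{Proc. Natl. Acad. Sci. USA}, vol. 81, 1984.
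\bibitem{gray} R. Gray, A. Franci, V. Srivastava, and N. E. Leonard, ``Multiagent decision-making dynamics inspired by honeybees,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018.
\bibitem{bfl} A. Bizyaeva, A. Franci, and N. E. Leonard, ``Nonlinear opinion dynamics with tunable sensitivity,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{gbb} P. Gupta, R. Banavar, and A. Bizyaeva, ``Bounds of validity for bifurcations of equilibria in a class of networked dynamical systems,'' arXiv:2510.10215, 2025.
\bibitem{gbb2} P. Gupta, R. Banavar, and A. Bizyaeva, ``Explicit second-order bounds on the domain of validity for Lyapunov--Schmidt reduction,'' arXiv:2609.24717, 2026.
\bibitem{fa} A. Fontan and C. Altafini, ``Multiequilibria analysis for a class of collective decision-making networked systems,'' \emph{IEEE Trans. Control Netw. Syst.}, vol. 5, 2018. Numbering follows arXiv:1707.00497.
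\bibitem{xbj} Y. Xing, A. Bizyaeva, and K. H. Johansson, ``Behavior of nonlinear opinion dynamics over large networks,'' arXiv:2609.14086, 2026.
\bibitem{ta} A. Treves and D. J. Amit, ``Metastable states in asymmetrically diluted Hopfield networks,'' \emph{J. Phys. A}, vol. 21, 1988.
\bibitem{mss} D. Minzer, A. Sah, and M. Sawhney, ``On perfectly friendly bisections of random graphs,'' arXiv:2305.03543, 2023.
\bibitem{dgz} Y. Dandi, D. Gamarnik, and L. Zdeborov\'a, ``Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality,'' arXiv:2305.03591, 2023.
\bibitem{prekopa} A. Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol. 34, 1973.
\bibitem{lr} J. Lei and A. Rinaldo, ``Consistency of spectral clustering in stochastic block models,'' \emph{Ann. Statist.}, vol. 43, 2015.
\bibitem{loj} S. \L{}ojasiewicz, ``Sur les trajectoires du gradient d'une fonction analytique,'' \emph{Seminari di Geometria 1982--1983}, Univ. Bologna, 1984.
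\bibitem{shub} M. Shub, \emph{Global Stability of Dynamical Systems}. Springer, 1987.
\bibitem{gl} D. Gamarnik and Q. Li, ``On the max-cut of sparse random graphs,'' \emph{Random Structures Algorithms}, vol. 52, 2018.
\bibitem{chatterjee} S. Chatterjee, ``A generalization of the Lindeberg principle,'' \emph{Ann. Probab.}, vol. 34, 2006.
\bibitem{marton} K. Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, 1986.
\bibitem{abdalla} P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz, and A. Townsend, ``Expander graphs are globally synchronizing,'' arXiv:2210.12788, 2022.
\bibitem{gs} M. Golubitsky and D. G. Schaeffer, \emph{Singularities and Groups in Bifurcation Theory}, vol. I. Springer, 1985.
\bibitem{fk} Z. F\"uredi and J. Koml\'os, ``The eigenvalues of random symmetric matrices,'' \emph{Combinatorica}, vol. 1, 1981.
\end{thebibliography}

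\end{document}
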